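# A Critical Number of Tokens for Gradient Averaging in Multi-Token Random-Walk Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-token random-walk (RW) learning, tokens that meet at a node can average either their models or their gradients. Yeh and Chen recently proved iteration complexity lower bounds that treat these two policies alike and decrease as tokens are added. We show that, for gradient averaging with a constant step size, the lower bound can be raised to infinity once the number of tokens $m$ passes a critical value. Above this value, every step size fails on some smooth convex problem whose local objectives share a minimizer. Although gradients are exact and all tokens start from the same model, the loss of every token grows at least linearly in time, with probability arbitrarily close to one. Below this value, a sufficiently small step size works for all such problems. The critical value is $2D$ on every sufficiently large connected non-bipartite $D$-regular graph, and $N^2+O(N)$ on the complete graph with $N$ nodes. In contrast, model averaging converges for every $m$.

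## I. Introduction

In RW-based decentralized learning, a token carries a model through a network, and each node it visits updates the model with local data. For one token, Even [2] proved lower bounds in terms of the hitting time. He also proved linear convergence with a constant step size when the local objectives are strongly convex and share a minimizer. Consensus-based methods, which average models, also converge in this interpolation regime [3]. Hendrikx [4] gave a framework that covers several tokens.

Yeh and Chen [1] recently studied $m$ tokens that communicate only when they occupy the same node. They considered two policies, Average-Model and Average-Gradient. On the complete graph with $N$ nodes, their lower bound on the convex error after $t$ steps scales as $(N/(mt))^2$ for both. Their experiments favor Average-Gradient under the best-token loss, although this advantage weakens when meetings are frequent. They leave open both the extension to other graphs and a theoretical comparison of the policies.

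Failures of decentralized methods are known in other settings. Hsieh et al. [5] observed models drifting apart under heterogeneous data. Hong et al. [6] constructed divergent non-convex examples in which the local gradients are not Lipschitz. We are not aware of an earlier convergence or divergence theorem for Average-Gradient.

In this work, we ask whether Average-Gradient has any step size that works for all smooth convex problems with a common minimizer. Our contributions are as follows.

1. **Infinite iteration complexity.** With sufficiently many tokens, every constant step size fails on some such problem, and the best-token loss tends to infinity. This holds on every connected non-bipartite regular graph, including the complete graph of [1]. A single token and Average-Model solve the same problems with any step size below $2/L$, where $L$ is the smoothness constant.

2. **Location of the transition.** A matching convergence theorem places the transition at $m=2D$ on large $D$-regular graphs, and at $m=N^2+O(N)$ on complete graphs. On a large sparse network, stability therefore depends on the ratio $D/m$, however large $N/m$ may be.

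## II. Problem Formulation

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, connected, non-bipartite, $D$-regular graph with $N$ nodes. There are $m\ge2$ tokens. At each step, each token independently moves to a uniformly chosen neighbor. We write $P$ for the transition matrix and $v_t^{(i)}$ for the position of token $i$. On the complete graph, this is the walk analyzed in [1].

### B. RW-based Gradient Descent

Node $u$ holds $f_u:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f=\frac1N\sum_uf_u$. Token $i$ carries a model $x_t^{(i)}$ and computes
$$g_t^{(i)}=\nabla f_{v_t^{(i)}}\big(x_t^{(i)}\big).$$
This is the case of [1] in which each node holds one sample. As in the experiments of [1], the step size $\eta>0$ is constant.

### C. Information-Exchange Policies

Let $\mathcal C_t^{(i)}$ be the set of tokens at node $v_t^{(i)}$ at time $t$. Define
$$A_t(i,j)=\mathbf 1\{j\in\mathcal C_t^{(i)}\}\big/|\mathcal C_t^{(i)}|.$$
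The matrix $A_t$ is a doubly stochastic orthogonal projection. The policies of [1] are
$$\text{Average-Gradient:}\quad x_{t+1}^{(i)}=x_t^{(i)}-\eta\sum_jA_t(i,j)\,g_t^{(j)},\tag{1}$$
$$\text{Average-Model:}\quad x_{t+1}^{(i)}=\sum_jA_t(i,j)\big(x_t^{(j)}-\eta g_t^{(j)}\big).\tag{2}$$
Replacing $A_t$ by the identity gives the baseline without exchange.

## III. The Critical Number of Tokens

**Assumption 1.** Each $f_u$ is convex and $L$-smooth, and some point $x^\star$ minimizes every $f_u$.

**Definition 1 (Safe step size).** Given $\mathcal G$, $m$ and $L$, a step size is *safe* for a policy if $f(x_t^{(i)})\to f(x^\star)$ almost surely for every token $i$. This must hold in every dimension, for all objectives satisfying Assumption 1, and for all initial positions and models.

For $h\in[0,1]$, define
$$W(m,h)\triangleq\frac mD\,\mathbb E\left[\frac1{2+\operatorname{Bin}(m-2,h)}\right].\tag{3}$$
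This quantity is nonincreasing in $h$, and $W(m,0)=m/(2D)$. Let
$$h_+\triangleq\frac{D-1}{D(N-1)},\qquad h_-\triangleq\begin{cases}\frac{N-3}{(N-1)(N-2)},&\mathcal G\text{ complete},\\[2pt]0,&\text{otherwise}.\end{cases}$$

**Theorem 1 (Divergence).** *Suppose $W(m,h_+)>1$. Let $L,\eta>0$ and $p\in(0,1)$. There exist objectives satisfying Assumption 1, a common initial model $x_0$, and $c>0$ with the following property. From any initial positions, with probability at least $1-p$, Average-Gradient satisfies*
$$f(x_t^{(i)})-f(x^\star)\ge c(1+t),\qquad\|\nabla f(x_t^{(i)})\|\ge c\tag{4}$$
*for all tokens $i$ and all $t\ge0$. In particular, it has no safe step size.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Convergence).**

1. *For every $m$, each $\eta<2/L$ is safe for Average-Model and for the baseline.*
2. *Suppose $W(m,h_-)<1$. There are $\eta_0,C>0$, depending only on $\mathcal G$ and $m$, such that each $\eta\le\eta_0/L$ is safe for Average-Gradient. Under Assumption 1, such a step size gives*
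$$\sum_{t\ge0}\sum_i\mathbb E\big[f(x_t^{(i)})-f(x^\star)\big]\le\frac C\eta\sum_i\|x_0^{(i)}-x^\star\|^2.\tag{5}$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Location of the transition).**

1. *Average-Gradient has a safe step size if $m<2D$. It has none if*
$$m>2D+\frac{2(D-1)^2}{N-D}.$$
*In particular, when $N>D+2(D-1)^2$, it has none for any $m>2D$.*
2. *On the complete graph, it has a safe step size if $m\le(N-2)^2+1$, and none if $m\ge(N-1)^2+3$.*

*Proof.* See Appendix C. ∎

We make three comments on these results.

(i) *Mechanism.* In the construction, token $i$ descends along its own coordinate $s_i$. Every other token records whether it has just been alone with $i$, and at such moments its gradient pushes $s_i$ upward. The two tokens are together again with probability $1/D$, so $i$ receives a share $w\approx1/(2D)$ of the push. The other $m-1$ tokens each cancel their share with a downward force almost equal to that of $i$. Token $i$ thus receives about $(m-1)w/(1-w)$ times its own descent force, and it climbs when $mw>1$.

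(ii) *Role of the walk.* Suppose that tokens on the complete graph choose uniformly among all $N$ nodes, including their current one. Then a safe step size exists for every $m$ (Remark 1 in Appendix B). The transition near $N^2$ is caused by the rule that a token must move.

(iii) *Scope.* The instance and the constant $c$ in Theorem 1 depend on $\eta$, and $c$ is very small relative to $L\|x_0-x^\star\|^2$. The instance is not strongly convex. The theorem does not rule out guarantees for decreasing or horizon-dependent step sizes.

### A. Best-Token and Mean-Token Losses

Following [1], let $T_\epsilon^{\rm best}$ and $T_\epsilon^{\rm mean}$ be the first times at which the minimum and the average of the token errors are at most $\epsilon$. The error is either the objective gap or the squared gradient norm.

**Corollary 2.** *In the setting of Theorem 1, let $\epsilon<\min\{c,c^2\}$. For both error criteria, $T_\epsilon^{\rm best}=T_\epsilon^{\rm mean}=\infty$ with probability at least $1-p$. In the setting of Theorem 2(2), if $\|x_0^{(i)}-x^\star\|\le B$ for all $i$, then for the objective gap*
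$$\mathbb E\,T_\epsilon^{\rm best}\le\mathbb E\,T_\epsilon^{\rm mean}\le CB^2/(\eta\epsilon).$$

*Proof.* The first claim follows from (4). The second follows from (5), since $\epsilon T_\epsilon^{\rm mean}$ is at most the sum over time of the mean-token errors. ∎

## IV. Numerical Examples

The following table evaluates Corollary 1.

| Graph | A safe step size exists | No safe step size exists |
|---|---|---|
| Triangle | $m\le3$ | $m\ge7$ |
| Odd cycle, $N\ge5$ | $m\le3$ | $m\ge5$ |
| $11\times11$ torus | $m\le7$ | $m\ge9$ |
| Complete graph, $N=100$ | $m\le9605$ | $m\ge9804$ |

The experiments of [1] use the last graph with $m\le200$. They lie well below the transition, so the slowdown reported there is a different effect. On a torus of similar size, nine tokens already exceed the critical number.

## V. Conclusion

Gradient averaging has a critical number of tokens, beyond which its worst-case iteration complexity is infinite for every constant step size. Model averaging has no such transition. Consequently, the best-token advantage observed in [1] cannot hold for all smooth convex problems and all $m$. The borderline case $m=2D$, the exact critical value on complete graphs, and strongly convex objectives remain open.

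## Appendix A: Proof of Theorem 1

It suffices to construct, for arbitrarily small $\lambda>0$, a $7\lambda$-smooth instance for step size $1$. Dividing its objectives by $\eta$ gives the same trajectory at step size $\eta$, and the result is $L$-smooth once $7\lambda\le\eta L$.

We first let each token use its own objectives. In Section G, we merge these into a single instance.

Let $\mathcal F_t$ be generated by the positions up to time $t$, so that $x_t$ is $\mathcal F_{t-1}$-measurable. We use two consequences of the martingale strong law.

- **(M1)** Let $\zeta_t$ be uniformly bounded and $\mathcal F_t$-measurable, with $\mathbb E[\zeta_t\mid\mathcal F_{t-k}]=0$ for a fixed $k\ge1$. Then $\sum_{t<T}\zeta_t=o(T)$ almost surely. To see this, split the sum into residue classes modulo $k$.
- **(M2)** Let $Z_n\ge0$ be adapted, with bounded increments and nonpositive conditional drift whenever $Z_n\ge z_0$. Then $Z_n=o(n)$ almost surely. To see this, sum the centered increments since the last visit below $z_0$ and use (M1).

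### A. An Edge That Other Tokens Rarely Reach

Given an edge $\{a,b\}$ and a time $t$, the *route* is the path that is at $b$ at times $t,t-2,\dots$ and at $a$ at times $t-1,t-3,\dots$.

**Lemma 1.** *There are an edge $\{a,b\}$ and a number $h\le h_+$ with the following property. Condition a walk on avoiding the route at times $t-k,\dots,t-1$. Its probability of being at $b$ at time $t$ tends to $h$ as $k\to\infty$, uniformly in its law at time $t-k$.*

*Proof.* The bipartite double cover of $\mathcal G$ has vertex set $\mathcal V\times\{0,1\}$, with $(u,0)$ adjacent to $(v,1)$ when $u$ is adjacent to $v$. It is connected and $D$-regular, with $D\ge2$.

We first delete two adjacent vertices without disconnecting it, by a classical argument (cf. [7]). Take a deepest vertex of a depth-first search tree, together with its parent. Since $D\ge2$, the parent is not the root. Every other child of that parent is a leaf, so it is also adjacent to a proper ancestor of the parent. The remaining graph is therefore connected. Call the deleted vertices $(a,0)$ and $(b,1)$.

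Let $Q$ be $1/D$ times the adjacency matrix of the remaining graph. This is the transition matrix of a walk killed on hitting the route. Exactly $2(D-1)$ edges join the deleted pair to the rest. Testing with the constant vector shows that the largest eigenvalue of $Q$ satisfies
$$\mu\ge1-\frac{2(D-1)}{D(2N-2)}=1-h_+.$$

On each layer, $Q^2$ is irreducible with positive diagonal. By the Perron–Frobenius theorem, as in [8], the law conditioned on survival converges on each layer to the normalized restriction of the Perron vector. The convergence is uniform in the initial law. The one-step survival probabilities from these two limits have product $\mu^2$, so one is at least $\mu$. Interchanging $a$ and $b$ if necessary proves the lemma. ∎

Suppose token $j$ is at $b$, token $i$ joins it with probability $1/D$, and each other token joins it with probability $h$, all independently. Let $w_0,w_1,w_2$ be the expected values of $A_t(j,j)$, $A_t(i,j)$ and $A_t(\ell,j)$, where $\ell\notin\{i,j\}$. Then
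$$w_0+w_1+(m-2)w_2=1,\qquad w_0>w_2,\qquad mw_1=W(m,h)>1.\tag{6}$$

### B. A System with Token-Dependent Objectives

We use coordinates $s_i$ for $i\in[m]$, and $y_{ij}$ for ordered pairs $i\ne j$. Token $j$ uses $y_{ij}$ as its memory of token $i$.

Let $\psi$ be the Huber function, given by $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{z,1\}\}$. Let $\psi_+(z)=\psi(z_+)$, where $z_+=\max\{z,0\}$. Set $\gamma=1/(64m^2)$ and
$$\sigma_u=\begin{cases}\frac14,&u\in\{a,b\},\\-\frac1{2(N-2)},&\text{otherwise},\end{cases}\qquad\theta_{ij}=\begin{cases}1,&i=j,\\-\frac1{4m},&i\ne j.\end{cases}$$
Note that $\sum_u\sigma_u=0$. Define
$$\begin{aligned}\phi_{u,j}(s,y)={}&\alpha s_j+(1-\delta)\alpha\sum_{i\ne j}s_i+\lambda\sum_{i\ne j}\Big[\psi(y_{ij})+\beta\,\mathbf 1\{u=b\}\,\psi_+(y_{ij}-s_i)\Big]\\&+\lambda\sum_{\ell\ne j}\sum_{i\ne\ell}\Big[\gamma\rho\,\psi(y_{i\ell}/\rho)-\theta_{ij}\sigma_uy_{i\ell}\Big].\end{aligned}$$

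The parameters are fixed in the following order:

1. $\delta>0$ is small, and then an integer $k$ is large;
2. $\lambda\in(0,1/2)$ is small;
3. $\nu=(1-\lambda)^k\lambda\gamma$ and $\beta=\nu/16$;
4. $\alpha>0$ is small, and then $\rho\ge1/\alpha$ is large.

Each $\phi_{u,j}$ is convex, Lipschitz and $3\lambda$-smooth. The *labelled system* is recursion (1) with $\eta=1$, in which token $j$ uses $\phi_{u,j}$ in place of $f_u$.

**Proposition 1.** *For all sufficiently small $\lambda$, the parameters and a constant $c_0>0$ can be chosen so that the following holds. From every initial state of the labelled system, almost surely, for all large $t$, all $u$ and all $j$,*
$$\phi_{u,j}(x_t^{(j)})-\max\Big\{0,\max_{\ell\ne j}\phi_{u,\ell}(x_t^{(j)})\Big\}\ge2c_0t.\tag{7}$$

We prove this in Sections C–F. Write $s_i^{(\ell)}(t)$ and $y_{ij}^{(\ell)}(t)$ for the coordinates of token $\ell$. For $i\ne j$, define the *push*
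$$J_t^{ij}=\lambda\beta\,\mathbf 1\{v_t^{(j)}=b\}\,\psi_+'\big(y_{ij}^{(j)}(t)-s_i^{(j)}(t)\big)\in[0,\lambda\beta].$$
Then
$$s_i^{(\ell)}(t+1)-s_i^{(\ell)}(t)-\sum_{j\ne i}A_t(\ell,j)J_t^{ij}\in[-\alpha,-(1-\delta)\alpha].\tag{8}$$
In Sections C–E, we fix $i\ne j$ and write $J_t=J_t^{ij}$.

### C. Sublinear Growth of the Memory Coordinates

Let $Y_t=(y_{ij}^{(\ell)}(t))_{\ell\in[m]}$, and define
$$U(Y)=\psi(Y^j)+\gamma\rho\sum_{\ell\ne j}\psi(Y^\ell/\rho),\qquad q_t=\nabla U(Y_t).$$
Then $Y_{t+1}=Y_t-\lambda A_t(q_t-\xi_t)+O(\lambda\beta)$, where $\xi_t^j=0$ and $\xi_t^\ell=\theta_{i\ell}\sigma_{v_t^{(\ell)}}$ for $\ell\ne j$. In this section, implicit constants depend only on $\mathcal G$ and $m$.

In stationarity, the positions are independent and uniform. Given which tokens are together, the node of each group is uniform, so $\mathbb E[A_t\xi_t]=0$. Each token is alone with probability $\pi_0=(1-1/N)^{m-1}$, so for every vector $q$,
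$$q^\top\mathbb E[A_t]q=\mathbb E\|A_tq\|^2\ge\pi_0\|q\|_\infty^2.$$

The position chain converges geometrically to stationarity, and $\nabla U$ is bounded and $1$-Lipschitz. Expanding around $Y_t$ therefore gives
$$\mathbb E[U(Y_{t+n})-U(Y_t)\mid\mathcal F_{t-1}]\le-\lambda n\Big[\pi_0\|q_t\|_\infty^2-O\big(n^{-1}+\beta+\lambda n\big)\Big].$$
Take $n=\lceil\lambda^{-1/2}\rceil$, so that the error term is $O(\sqrt\lambda)$. When $U(Y_t)$ is large, $\|q_t\|_\infty\ge\gamma$, and the drift is negative for small $\lambda$. Since $U$ grows linearly at infinity, (M2) yields
$$y_{ij}^{(\ell)}(t)=o(t)\quad\text{for every }\ell.\tag{9}$$

### D. Detecting Long Meetings

Call step $t$ *good* if $\mathcal C_t^{(j)}=\{i,j\}$ and $v_t^{(j)}\in\{a,b\}$. Write $y_t=y_{ij}^{(j)}(t)$ and $K_t=|\mathcal C_t^{(j)}|$. Then
$$y_{t+1}=y_t+\frac\lambda{K_t}\big(\iota_t-\psi'(y_t)\big),\qquad\iota_t=\sum_{\ell\in\mathcal C_t^{(j)}\setminus\{j\}}(\xi_t^\ell-q_t^\ell)-\frac{J_t}\lambda.$$

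On a good step, the sum of the terms $\xi_t^\ell$ is $1/4$. On any other step, it lies in $[-\frac12,\frac14-\frac1{16m}]$. Indeed, at $a$ or $b$ each third token subtracts $1/(16m)$, and at other nodes the sum is at most $1/8$.

Let $\tau_t=\frac14-q_t^i$. Since $|q_t^\ell|\le\gamma$ for $\ell\ne j$,
$$0\le\tau_t-\iota_t\le\beta\ \text{ on good steps},\qquad\tau_t-\iota_t\ge\frac1{32m}\ \text{ otherwise}.\tag{10}$$

We also have $|\iota_t|\le3/4$. Thus $y_t$ enters $[-1,1]$ within a deterministic number of steps and stays there. From then on, $e_t=\tau_t-y_t$ satisfies $e_t\le2$ and
$$e_{t+1}=\Big(1-\frac\lambda{K_t}\Big)e_t+\frac\lambda{K_t}(\tau_t-\iota_t)+(\tau_{t+1}-\tau_t),\qquad|\tau_{t+1}-\tau_t|\le\frac1\rho.\tag{11}$$

By (10) and (11), $e_t\ge-2m/(\lambda\rho)$ for all large $t$. If one of the steps $t-k,\dots,t-1$ is not good, unrolling (11) gives
$$e_t\ge(1-\lambda)^k\frac\lambda{32m^2}-\frac{2m}{\lambda\rho}-\frac k\rho\ge\nu,$$
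provided $\rho$ is large. Hence, for all large $t$,
$$e_t<\nu\quad\Longrightarrow\quad\text{steps }t-k,\dots,t-1\text{ are good}.\tag{12}$$

### E. Bounding the Mistimed Pushes

Let $E_t$ be the event that steps $t-k,\dots,t-1$ are good and $v_t^{(j)}=b$. We show that almost all of the push occurs on these events.

Set $\Gamma_t=\tau_t-s_i^{(j)}(t)$. By (8) and $\rho\ge1/\alpha$,
$$\Gamma_{t+1}\le\Gamma_t+2\alpha-J_t/m,\qquad J_t=\lambda\beta\,\mathbf 1\{v_t^{(j)}=b\}\,\psi_+'(\Gamma_t-e_t).\tag{13}$$

Starting at a deterministic time after which (11) holds, cut time into blocks of a large even length $n$. Call a block *successful* if all steps in its second half are good. Given the past, a block is successful with probability at least some $p_1>0$. Indeed, $P^{n/2}$ has positive entries, tokens $i,j$ can alternate between $a$ and $b$, and the others can alternate in the opposite phase.

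At the last two steps of a successful block, (10) and (11) give
$$e_t\le2(1-\lambda/2)^{n/2-2}+\beta+\frac2{\lambda\rho}\le\frac\nu4$$
for large $n$ and $\rho$. Neither $n$ nor $p_1$ depends on $\alpha$ or $\rho$. At one of these two steps, token $j$ is at $b$. If $\Gamma_t\ge\nu/2$ at that step, then
$$J_t/m\ge c_1\triangleq\lambda\beta\nu/(4m).$$

Let $Z_r$ be the value of $(\Gamma_t-\nu/2)_+$ at the start of block $r$. By (13), a successful block has $Z_{r+1}\le(Z_r-c_1)_++2\alpha n$. Therefore every block satisfies
$$Z_{r+1}\le Z_r+2\alpha n-c_1\mathbf 1\{Z_r\ge c_1,\ \text{block }r\text{ is successful}\}.\tag{14}$$
If $2\alpha n\le c_1p_1$, then (M2) gives $Z_r=o(r)$, and so
$$s_i^{(j)}(t)\ge-o(t).\tag{15}$$

Summing (14) and applying (M1) shows that the blocks with $Z_r\ge c_1$ have upper density at most $2\alpha n/(c_1p_1)$. Throughout every other block, $\Gamma_t\le\nu/2+c_1+2\alpha n\le3\nu/4$.

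Now let $X_t=(\Gamma_t-7\nu/8)_+$. Since $2\alpha$ and $J_t/m$ are at most $\nu/8$, (13) gives
$$X_{t+1}\le X_t+2\alpha\,\mathbf 1\{\Gamma_t>3\nu/4\}-\frac{J_t}m\,\mathbf 1\{\Gamma_t>\nu\}.$$
Consequently,
$$\sum_{t<T}J_t\,\mathbf 1\{\Gamma_t>\nu\}\le\frac{4mn}{c_1p_1}\,\alpha^2T+o(T).$$
If instead $J_t>0$ and $\Gamma_t\le\nu$, then $e_t<\nu$. For large $t$, (12) then implies $E_t$. Taking $\alpha$ small, we conclude that
$$\sum_{t<T}J_t\,\mathbf 1_{E_t^c}\le\delta\alpha T+o(T).\tag{16}$$

### F. Balancing the Pushes

Since the graph has no self-loops, $E_t$ says the following:

- token $j$ follows the route at times $t-k,\dots,t$;
- token $i$ follows it at times $t-k,\dots,t-1$;
- every other token avoids it at times $t-k,\dots,t-1$.

These are separate conditions on independent walks. Given $\mathcal F_{t-k-1}$ and $E_t$, the tokens thus remain independent, and $i$ is at $b$ at time $t$ with probability $1/D$. By Lemma 1, we may choose $k$ so that
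$$\bar A_t(\ell,j)\triangleq\mathbb E[A_t(\ell,j)\mid\mathcal F_{t-k-1},E_t]$$
is within $\delta$ of the corresponding share $w_0$, $w_1$ or $w_2$ whenever the conditioning has positive probability.

On $E_t$, tokens $i$ and $j$ travel alone along a fixed path for $k$ steps. Hence $J_t$ agrees on $E_t$ with an $\mathcal F_{t-k-1}$-measurable variable. By (M1),
$$\sum_{t<T}J_t\,\mathbf 1_{E_t}\big(A_t(\ell,j)-\bar A_t(\ell,j)\big)=o(T).\tag{17}$$

Now fix only $i$, and set $\Phi_j(t)=\sum_{r<t}J_r^{ij}$ for $j\ne i$. Let $t_j$ be the last time before $t$ at which $J^{ij}>0$, or $0$ if there is none. A positive push requires $s_i^{(j)}<y_{ij}^{(j)}$, and the latter is bounded. Thus
$$s_i^{(j)}(t_j)\le O(1),\qquad\Phi_j(t)=\Phi_j(t_j)+O(1).\tag{18}$$
Together with (8), this gives $\Phi_j(t)\le m\alpha t+O(1)$.

Write $\approx$ and $\lesssim$ for relations that hold for all $t\le T$ up to an additive error $C\delta\alpha T+o(T)$, where $C$ depends only on $\mathcal G$ and $m$. Summing (8) and using (16) and (17), we obtain
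$$s_i^{(j)}(t)\approx-\alpha t+(w_0-w_2)\Phi_j(t)+w_2\sum_{\ell\ne i}\Phi_\ell(t)\qquad(j\ne i),\tag{19}$$
$$s_i^{(i)}(t)\approx-\alpha t+w_1\sum_{\ell\ne i}\Phi_\ell(t).\tag{20}$$

For $j,\ell\ne i$, (15) and (18) give $s_i^{(j)}(t_j)\lesssim s_i^{(\ell)}(t_j)$. By (19) and $w_0>w_2$,
$$\Phi_j(t)\approx\Phi_j(t_j)\lesssim\Phi_\ell(t_j)\le\Phi_\ell(t).$$
Thus $\Phi_j(t)\approx\Phi_\ell(t)$. By (6), relation (19) becomes $s_i^{(j)}(t)\approx(1-w_1)\Phi_j(t)-\alpha t$.

Using this with (15) at time $t$, and with (18) at time $t_j$, gives $(1-w_1)\Phi_j(t)\approx\alpha t$. Substitution into (19) and (20) yields
$$s_i^{(j)}(t)\approx0\quad(j\ne i),\qquad s_i^{(i)}(t)\approx\chi\alpha t,\qquad\chi\triangleq\frac{mw_1-1}{1-w_1}>0.\tag{21}$$

Take $\delta$ small. By (9), (15) and (21), all terms of $\phi_{u,\ell}(x_t^{(j)})$ that involve $y$ are $o(t)$. Hence, for every $\ell$,
$$\phi_{u,\ell}(x_t^{(j)})=\delta\alpha\,s_\ell^{(j)}(t)+(1-\delta)\alpha\sum_is_i^{(j)}(t)+o(t).$$
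By (21), inequality (7) holds with $c_0=\delta\alpha^2\chi/4$. This proves Proposition 1. ∎

### G. Common Objectives and a Common Initial Model

We add two coordinates that first separate the tokens and then select their labels.

*Separating the tokens.* For $\kappa\in(0,1]$, let
$$\Lambda_u(z,r)=\frac\lambda2\Big[\big(z+\kappa r\,\mathbf 1\{u=a\}\big)_+^2+(z+1)_+^2\Big].$$
This function is convex, $3\lambda$-smooth and nondecreasing in both coordinates. Run (1) on these objectives with $\eta=1$, starting every token from $(z_0,0)$.

In the variables $(z,r/\kappa)$, the recursion extends continuously to $\kappa=0$. In that limit, all tokens have
$$z_t=(1-2\lambda)^t\big(z_0+\tfrac12\big)-\tfrac12$$
up to the first nonpositive value. For any $n\ge1$, there is an open interval of values $z_0$ for which $z_{n-1}>0>z_n$. At time $n$, the limiting value of $r/\kappa$ for token $j$ is then
$$-\lambda\sum_{t\in\mathcal S_j}z_t,\qquad\mathcal S_j=\{t<n:v_t^{(j)}=a\}.$$

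Choose $\lambda$ transcendental. Distinct subsets of $\{0,\dots,n-1\}$ then have distinct sums of $(1-2\lambda)^t$. For all but finitely many $z_0$, they also have distinct sums of $z_t$.

Let $\Omega$ be the finite set of position histories on times $0,\dots,n-1$ for which $\mathcal S_1,\dots,\mathcal S_m$ are distinct. The joint walk of two tokens is irreducible, so eventually exactly one of them is at $a$. Hence, for large $n$, $\Omega$ has probability at least $1-p/2$ from any initial positions.

Fix such $n$ and $z_0$, and take $\kappa$ small. On every $\omega\in\Omega$, all tokens have $z>0$ before time $n$. At time $n$, they have $z<0$ and distinct coordinates $r_1,\dots,r_m\le0$.

*Selecting the labels.* Fix $\omega\in\Omega$. Let $l_j$ be the tangent line to $\sqrt{c_0}\,e^r$ at $r_j$. Its slope lies in $(0,\sqrt{c_0}]$, and
$$l_j(r_j)>\max\{0,l_\ell(r_j)\}\qquad(\ell\ne j).\tag{22}$$
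Perturb the intercepts, preserving (22), so that $0,l_1(r),\dots,l_m(r)$ are distinct at each of the finitely many values of $r$ visited on $\omega$ before time $n$.

We use the standard smoothed maximum
$$M(\zeta_0,\dots,\zeta_m)=\mathbb E\max_j\,(\zeta_j+HU_j),$$
where the $U_j$ are independent with a smooth even density supported in $[-1,1]$. The function $M$ is convex and at least $\max_j\zeta_j$. Its gradient is a probability vector, and its Hessian is $O(1/H)$. It equals $\zeta_j$ wherever $\zeta_j$ exceeds all other arguments by more than $2H$.

For $R>0$, define
$$f_u^\omega(s,y,z,r)=M\Big(0,\big(\phi_{u,j}(s,y)+R\,l_j(r/R)\big)_{j\in[m]}\Big)+R^2\Lambda_u(z/R,r/R).$$
The arguments of $M$ are convex and $3\lambda$-smooth, with gradients bounded independently of $R$. We can therefore fix $H$ so that $f_u^\omega$ is convex and $7\lambda$-smooth for every $R$. These functions are nonnegative, and they all vanish when $s=y=0$, $z=-R$ and $r$ is sufficiently negative. Thus they satisfy Assumption 1.

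*The trajectory.* Start every token at $(0,0,Rz_0,0)$ and condition on $\omega$. As $R\to\infty$, up to time $n$ the coordinates $(s,y)$ stay bounded and $(z,r)/R$ converges to the trajectory for $\Lambda_u$ above. For each token and each time $t<n$, one argument of $M$, determined by $\omega$, therefore leads by order $R$. Hence the values of $(s,y)$ at time $n$ are the same for all large $R$.

Run the labelled system from these values. By Proposition 1, there is a constant $C_1$ such that, with conditional probability at least $1-p/2$, the left side of (7) is at least $2c_0(t-n)-C_1$ for all $t\ge n$, $u$ and $j$.

Under $f_u^\omega$, the coordinates $z$ and $r$ never increase. From time $n$ onward we thus have $z<0$ and $r\le0$, so the term $\Lambda_u$ no longer moves $r$. It follows that $r$ moves by at most $\sqrt{c_0}$ per step. Each $R\,l_j(r/R)$, and each difference of two such terms, changes by at most $c_0$ per step.

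For large $R$, (22) and induction on $t$ now give two conclusions on the event above. First, the coordinates $(s,y)$ follow the labelled system exactly. Second, at the model of token $j$ and for every $u$, argument $j$ of $M$ leads by more than $2H+c_0(t-n)$. Hence
$$f_u^\omega(x_t^{(j)})\ge2H+c_0(t-n)\qquad(t\ge n).$$
Before time $n$, the term $\Lambda_u$ contributes at least $\lambda R^2/2$.

Finally, let $f_u=\sum_{\omega\in\Omega}f_u^\omega$, with a separate block of coordinates for each $\omega$. This instance is still $7\lambda$-smooth with a common minimizer, and (1) acts separately on each block. All summands are nonnegative, so the first bound in (4) holds with probability at least $1-p$.

Gradients are uniformly bounded along all trajectories, because $z$ and $r$ never increase. Thus $\|x_t^{(j)}-x^\star\|=O(1+t)$. Convexity gives
$$\|\nabla f(x)\|\ge\frac{f(x)-f(x^\star)}{\|x-x^\star\|},$$
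and the second bound in (4) follows after decreasing $c$. ∎

## Appendix B: Proof of Theorem 2

By translation and scaling, assume $L=1$, $x^\star=0$ and $f_u(0)=0$. Then
$$\|\nabla f_u(x)\|^2\le2f_u(x)\le2Nf(x).\tag{23}$$
Let $x_t$ and $g_t$ stack the models and gradients of all tokens, and let $S_t=\sum_if(x_t^{(i)})$. To prove that a step size is safe, it suffices to show $\sum_t\mathbb ES_t<\infty$. Below, $C$ denotes constants depending only on $\mathcal G$ and $m$.

### A. Average-Model and the Baseline

Let $\tilde x=x_t-\eta g_t$. Co-coercivity gives $\|g_t\|^2\le\langle g_t,x_t\rangle$. Since $x_{t+1}$ is an orthogonal projection of $\tilde x$,
$$\|x_{t+1}\|^2\le\|x_t\|^2-\eta(2-\eta)\langle g_t,x_t\rangle-\|x_{t+1}-\tilde x\|^2.$$
By convexity, $\langle g_t,x_t\rangle\ge\sum_if_{v_t^{(i)}}(x_t^{(i)})$. Hence $\sum_{t,i}f_{v_t^{(i)}}(x_t^{(i)})$ and $\sum_t\|x_{t+1}-x_t\|^2$ have deterministic finite bounds.

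Choose $k$ so that $P^k$ has positive entries. By smoothness and (23),
$$\mathbb Ef(x_t^{(i)})\le C\,\mathbb Ef_{v_{t+k}^{(i)}}(x_t^{(i)})\le C\,\mathbb E\Big[2f_{v_{t+k}^{(i)}}(x_{t+k}^{(i)})+\|x_{t+k}-x_t\|^2\Big].$$
The right side is summable in $t$, which proves part 1.

### B. Bounding the Conditional Meeting Weights

Set $w=W(m,h_-)/m<1/m$. For $t\ge2$, let $\mathcal H_t^j$ be generated by $\mathcal F_{t-2}$, $v_{t-1}^{(j)}$, $\mathcal C_{t-1}^{(j)}$ and $v_t^{(j)}$. The variables $x_{t-1}$, $x_t^{(j)}$ and $g_t^{(j)}$ are $\mathcal H_t^j$-measurable. We claim that
$$\mathbb E[A_t(i,j)\mid\mathcal H_t^j]\le w\qquad(i\ne j).\tag{24}$$

Given $\mathcal H_t^j$, the other tokens are independent, and each is at $u=v_t^{(j)}$ at time $t$ with probability at most $1/D$. By (3), it remains to show that each of these probabilities is at least $h_-$.

Only the complete graph needs an argument. A token in $\mathcal C_{t-1}^{(j)}$ reaches $u$ with probability $1/D$. The position of any other token at time $t-1$ is conditionally uniform on at least $N-2$ nodes. That token therefore reaches $u$ with probability at least $\frac1D\big(1-\frac1{N-2}\big)=h_-$. This proves (24).

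### C. A Lyapunov Function for Average-Gradient

Let
$$V_t=\|x_t\|^2-w\Big\|\sum_ix_t^{(i)}\Big\|^2,\qquad\text{so that}\quad(1-mw)\|x_t\|^2\le V_t\le\|x_t\|^2.$$
This choice makes the off-diagonal coefficients in (25) nonpositive in conditional expectation. The same sign pattern underlies Zames–Falb multipliers [9].

Let $\eta\le1$. By (23),
$$\|x_{t+1}-x_t\|^2\le C\eta^2S_t,\qquad|f_u(x_{t+1}^{(i)})-f_u(x_t^{(i)})|\le C\eta S_t.$$
In particular, $S_{t+1}\le CS_t$. Expanding $V_{t+1}$ gives
$$V_{t+1}\le V_t-2\eta I_t+C\eta^2S_t,\qquad I_t=\sum_{i,j}\big(A_t(i,j)-w\big)\langle g_t^{(j)},x_t^{(i)}\rangle.\tag{25}$$

Define the Bregman divergence
$$B_t^j(x)=f_{v_t^{(j)}}(x)-f_{v_t^{(j)}}(x_t^{(j)})-\langle g_t^{(j)},x-x_t^{(j)}\rangle\ge0.$$
Then $\langle g_t^{(j)},x\rangle=f_{v_t^{(j)}}(x)+B_t^j(0)-B_t^j(x)$. In $I_t$, the total coefficient of $B_t^j(0)$ is $1-mw>0$. Also, $A_t(i,j)$ vanishes unless the two tokens are at the same node. Therefore
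$$I_t\ge\sum_if_{v_t^{(i)}}(x_t^{(i)})-w\sum_{i,j}f_{v_t^{(j)}}(x_t^{(i)})+\sum_{i\ne j}\big(w-A_t(i,j)\big)B_t^j(x_t^{(i)}).\tag{26}$$

Replacing $x_t^{(i)}$ by $x_{t-1}^{(i)}$ in the last sum changes it by at most $C\eta S_{t-1}$. The variable $B_t^j(x_{t-1}^{(i)})$ is nonnegative and $\mathcal H_t^j$-measurable. By (24), the last sum in (26) thus has expectation at least $-C\eta\,\mathbb ES_{t-1}$.

For the first two sums, we use the Poisson equation, as in [10]. Let
$$\hat f_v=\sum_{k\ge0}\sum_u\big(P^k(v,u)-1/N\big)f_u,$$
so that $f_v-f=\hat f_v-\sum_{v'}P(v,v')\hat f_{v'}$. For all $i,j$,
$$\mathbb E\big[f_{v_t^{(j)}}(x_t^{(i)})-f(x_t^{(i)})\big]=\mathbb E\big[\hat f_{v_t^{(j)}}(x_t^{(i)})-\hat f_{v_{t+1}^{(j)}}(x_{t+1}^{(i)})\big]+O(\eta\,\mathbb ES_t).$$
The first term on the right telescopes. Summing (25) over $2\le t\le T$ therefore gives
$$\mathbb EV_{T+1}+2\eta(1-mw-C\eta)\sum_{t=2}^T\mathbb ES_t\le\mathbb EV_2+C\eta\,\mathbb E[S_1+S_2+S_{T+1}].$$

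Now $S_{T+1}\le V_{T+1}/(2(1-mw))$, while $V_2,S_0,S_1,S_2$ are at most $C\|x_0\|^2$. For sufficiently small $\eta$, the term $S_{T+1}$ is absorbed by the left side. Letting $T\to\infty$ proves (5). ∎

**Remark 1.** Suppose positions are redrawn uniformly from all of $\mathcal V$ at each step. By symmetry, the left side of (24) equals
$$\frac{1-\mathbb E\big[1/|\mathcal C_t^{(j)}|\big]}{m-1}<\frac1m.$$
Section C applies with this value of $w$, for every $m$.

## Appendix C: Proof of Corollary 1

For part 1, $W(m,h_-)\le m/(2D)$ gives the first claim. By Jensen's inequality,
$$W(m,h_+)\ge\frac m{D\,(2+(m-2)h_+)}.$$
The right side exceeds $1$ exactly when $m>2D+2(D-1)^2/(N-D)$.

For part 2, let $h>0$ and $K=1+\operatorname{Bin}(m-1,h)$. Then
$$\mathbb E\frac1K=\frac{1-(1-h)^m}{mh},\qquad1-\mathbb E\frac1K=(m-1)h\,\mathbb E\frac1{2+\operatorname{Bin}(m-2,h)}.$$
Writing $n=m-1$, we obtain
$$W(m,h)=\frac{1-G_n(h)}{Dh},\qquad G_n(h)\triangleq\frac1n\sum_{r=1}^n(1-h)^r.$$

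On the complete graph, $D=N-1$ and $Dh_+=1-1/D$. If $n\ge D^2+2$, then
$$G_n(h_+)<\frac{1-h_+}{nh_+}=\frac1n\Big(D+\frac1{D-1}\Big)\le\frac1D.$$
Hence $W(m,h_+)>1$, and Theorem 1 applies.

For the convergence claim, part 1 covers $N=3$. For $N\ge4$, we have $Dh_-=1-1/(D-1)$. Since $(1-h)^n<1/(1+nh)$, every $n\le(D-1)^2$ satisfies
$$G_n(h_-)>\frac{1-h_-}{1+nh_-}\ge\frac{1-h_-}{1+(D-1)^2h_-}=\frac1{D-1}.$$
Hence $W(m,h_-)<1$, and Theorem 2 applies. ∎
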